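\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Cx}{\mathbf C}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Eq}{\mathcal E}
\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\ud}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Continua of equilibria in risk-sharing games}
\author{Claude}
\date{Autonomous unpublished manuscript}
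\keywords{Nash equilibrium, risk sharing, reporting of beliefs, indeterminacy}

\begin{abstract}
Anthropelos and Kardaras described the Nash equilibria of a risk-sharing game among $n+1$ agents with exponential utility by $n$ real parameters. We show that this number is asymptotically optimal. Let $n\ge6$, let $n$ agents have unit risk tolerance, and let the remaining agent be sufficiently risk tolerant. Then there are mutually equivalent beliefs on an infinite state space for which a component of the equilibrium set is a sphere of dimension $d=n-\lceil2\sqrt n\,\rceil$. In particular, seven agents can have a circle of equilibria. Every compact real algebraic subset of $\R^d$ occurs in the same way, up to homeomorphism, as a union of components. With sufficiently many agents, the same sets occur under equal risk tolerances. In the other direction, for $n\ge2$ the equilibrium set is always a compact real analytic set of dimension at most $n-2$. We also show that the number of isolated equilibria is unbounded over four-agent games with finitely many states.
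\end{abstract}

\maketitle

\section*{Introduction}

Agents with exponential utility who take prices as given share their risks in a unique way, as has been known since \cite{Bor62}. When there are few agents, each can gain by misrepresenting the data that enter the sharing rule. Anthropelos and Kardaras \cite{AK17} modelled this as a game in which $n+1$ agents report beliefs and the Arrow-Debreu rule is applied to the reports. Although strategies are probability measures on an arbitrary state space, they reduced Nash equilibrium to $n$ equations in $n$ real unknowns. They proved existence for all $n$ and uniqueness for two agents, and left uniqueness open for three or more. Games with other strategic variables are studied in \cite{Ant17} and \cite{AKV20}.

Sonntag \cite{Son26} recently answered the uniqueness question. Three agents always have a unique equilibrium. With at least four agents and at least three states, suitable risk tolerances and beliefs give at least three equilibria. Under equal risk tolerances and on finite state spaces, multiplicity begins at five agents.

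These results leave room for a considerable strengthening of \cite{AK17}. The number of equilibria might be bounded in terms of the number of agents. Failing that, equilibria might always be isolated, or at least be distinguished by far fewer than $n$ parameters. The present paper rules out each of these possibilities.

\subsection*{Main contributions}
Our main result, Theorem \ref{thm:main}, constructs for every $n\ge6$ a game with $n+1$ agents whose equilibrium set has a component that is a sphere of dimension
\[
d=n-\lceil2\sqrt n\,\rceil .
\]
Different points of the sphere give different utility vectors. More generally, every compact real algebraic subset of $\R^d$ is homeomorphic to a union of components for some such game. The examples satisfy all assumptions of \cite{AK17}, including equivalence of beliefs. They have an infinite state space and one agent of large risk tolerance. That agent may be replaced by many identical agents, so that all risk tolerances become equal (Theorem \ref{thm:equal}).

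Theorem \ref{thm:upper} gives the corresponding upper bound: for $n\ge2$, every equilibrium set is compact, real analytic and of dimension at most $n-2$. The largest possible dimension is therefore $n-O(\sqrt n)$, and so is the number of continuous parameters needed to tell equilibria apart.

Finally, Theorem \ref{thm:four} shows that four-agent games with finitely many states can have arbitrarily many isolated equilibria. Together with \cite{Son26}, this means that the supremum of the number of equilibria jumps from one to infinity between three and four agents.

\subsection*{Discussion}
Results of this type are known for models with more freedom. Mas-Colell \cite{MC77} realised arbitrary non-empty compact sets of positive prices as Walrasian equilibrium sets by choosing preferences. Datta \cite{Dat03} realised real algebraic sets as sets of totally mixed equilibria by choosing the payoffs of a finite game. Here the utilities are exponential and the sharing rule is fixed, so only beliefs and risk tolerances can be chosen.

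Section \ref{sec:set} writes the equilibrium conditions as budget equations, in the manner of Negishi \cite{Neg60}. The equations are convolutions of a fixed kernel with the law of the agents' log-likelihood ratios. Constructing a game thus amounts to solving a system of convolution equations by a positive measure. The examples are stated in Section \ref{sec:large}, and the two steps of the construction in Section \ref{sec:construction}.

The first step is approximate. As in the four-agent example of \cite{Son26}, one agent holds most of the risk tolerance. We use states in which a group of the other agents are all far from their liability bounds. Transfers inside the group barely move the price of such a state. By mixing these states, the differences between the group's budget equations can be brought close to any function that is unaffected by those transfers. This suffices to produce many isolated equilibria.

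A continuum needs more. An arbitrarily small error can destroy it, and errors cannot be removed locally because the equations are analytic. The second step is an \emph{exact} correction on a sphere, with a bound that is uniform in the large risk tolerance and therefore preserves positivity. We obtain it by duality and division of Laplace transforms, a method that goes back to Ehrenpreis \cite{Ehr54} and Malgrange \cite{Mal56}. The estimate closes because the Fourier transform of a measure on a sphere solves an elliptic equation.

All proofs are collected in Appendix \ref{sec:proofs}.

\section{The Set of Nash Equilibria}\label{sec:set}

\subsection{Notation}
Let $I=\{0,\dots,n\}$ and $I_+=\{1,\dots,n\}$. Vectors $a,b\in\R^n$ are indexed by $I_+$, with the convention $a_0=b_0=0$. Coordinate vectors are denoted by $\be_i$, the Euclidean norm by $|\cdot|$, and the unit sphere of $\R^{d+1}$ by $\mathbb S^d$. For non-empty $S\subseteq I_+$, we write $\bar a_S$ for the average of $(a_j)_{j\in S}$. The symbol $\sim$ between random variables means that their difference is constant.

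\subsection{Agents and the game}
Agent $i\in I$ has risk tolerance $\delta_i>0$, beliefs $\PP_i$ and utility
\[
\mathbb U_i(Y)=-\delta_i\log\EE_{\PP_i}[\exp(-Y/\delta_i)].
\]
The $\PP_i$ are mutually equivalent probabilities on a state space $\Omega$. Set $\delta=\sum_i\delta_i$, $\delta_{-i}=\delta-\delta_i$ and $\lambda_i=\delta_i/\delta$.

Each agent reports a probability $\mathbb R_i$ equivalent to $\PP_0$. The reports determine a valuation probability $\QQ$ and securities $C_i$ through
\[
\log\frac{\ud\QQ}{\ud\PP_0}\sim\sum_{i\in I}\lambda_i\log\frac{\ud\mathbb R_i}{\ud\PP_0},\qquad
C_i\sim\delta_i\log\frac{\ud\mathbb R_i}{\ud\QQ},\qquad \EE_\QQ[C_i]=0 .
\]
Conversely, $(\QQ,(C_i)_{i\in I})$ determines the reports. It is a \emph{Nash equilibrium} if no agent can increase $\mathbb U_i(C_i)$ by a unilateral change of report. We use the following characterisation, which is Theorem 3.2 in the arXiv version of \cite{AK17} and Theorem 4.2 in the journal version.

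\begin{thm}[Anthropelos and Kardaras]\label{thm:AK}
Let $\QQ$ be a probability equivalent to $\PP_0$. Then $(\QQ,(C_i)_{i\in I})$ is a Nash equilibrium if and only if $\sum_iC_i=0$ and, for all $i\in I$,
\[
C_i>-\delta_{-i},\qquad \EE_\QQ[C_i]=0,\qquad
\frac{C_i}{\delta_i}+\log\Big(1+\frac{C_i}{\delta_{-i}}\Big)\sim\log\frac{\ud\PP_i}{\ud\QQ}.
\]
\end{thm}

In \cite{AK17} this is written as three conditions (N1)--(N3), the last being $\EE_\QQ[C_i]=0$. Summing (N1) gives market clearing, and substituting (N2) into (N1) gives the last relation above. Conversely, the $\lambda$-weighted average of these relations is (N2), and (N1) then follows.

\subsection{Equilibrium equations}
Put $X=\sum_i\delta_{-i}=n\delta$. By monotonicity, for each $b\in\R^n$ there are unique positive numbers $q=q(b)$ and $x_i=x_i(b)$ such that
\begin{equation}\label{eq:state}
x_i\,e^{x_i/\delta_i}=e^{b_i}/q\quad(i\in I),\qquad\sum_{i\in I}x_i=X .
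\end{equation}
One should think of $q$ as a state price and of $x_i$ as the distance of agent $i$ from the liability bound $-\delta_{-i}$. Define
\[
\Phi_i(b)=\frac{q(b)\,x_i(b)}{\delta_{-i}},\qquad
\Phi_i[\nu](a)=\int_{\R^n}\Phi_i(a+b)\,\nu(\ud b),\qquad i\in I.
\]

A measure $\nu$ \emph{represents} a game if it is a positive multiple of the law under $\PP_0$ of a random vector $\ell$ with $\ell_i\sim\log(\ud\PP_i/\ud\PP_0)$ for $i\in I_+$. Every non-zero finite measure $\nu\ge0$ with $\int e^{b_i}\nu(\ud b)<\infty$ for all $i$ represents a game: take $\Omega=\R^n$ and $\PP_i$ proportional to $e^{b_i}\nu(\ud b)$.

\begin{prop}\label{prop:param}
If $\nu$ represents the game, its Nash equilibria correspond bijectively to the points of
\[
\Eq=\{a\in\R^n:\ \Phi_0[\nu](a)=\Phi_1[\nu](a)=\dots=\Phi_n[\nu](a)\},
\]
through $C_i=x_i(a+\ell)-\delta_{-i}$ and $\ud\QQ/\ud\PP_0\propto q(a+\ell)$. Up to a constant that does not depend on the equilibrium, $a_i$ equals $\mathbb U_i(C_i)/\delta_i-\mathbb U_0(C_0)/\delta_0$.
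\end{prop}

We call $\Eq$ the \emph{equilibrium set}. The vector $a$ is the $n$-dimensional parameter of \cite{AK17} in different affine coordinates. Note that distinct equilibria have distinct utility vectors.

\subsection{A priori restrictions}
The dimension of a real analytic set is the largest dimension of a submanifold that it contains.

\begin{thm}\label{thm:upper}
In every game, the functions $\Phi_i[\nu]$ are real analytic and $\Eq$ is compact. If $n\ge2$, then $\dim\Eq\le n-2$, and some linear map $\R^n\to\R^{n-1}$ is injective on $\Eq$.
\end{thm}

\begin{rem}
Compact real analytic sets can be triangulated \cite{Loj64}, so $\Eq$ has finitely many components. In contrast to the setting of \cite{MC77}, a Cantor set of equilibria is impossible. This is why we prescribe algebraic sets below, and not arbitrary compact sets.
\end{rem}

\section{Large Equilibrium Sets}\label{sec:large}

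\subsection{Four agents}
We begin with the smallest number of agents for which uniqueness can fail.

\begin{thm}\label{thm:four}
Let $n=3$ and $\delta_1=\delta_2=\delta_3=1$, and let $r$ be a positive integer. For every sufficiently large $\delta_0$ there are beliefs on a finite state space for which the game has at least $r$ isolated Nash equilibria. The same holds for all nearby beliefs on that state space.
\end{thm}

\subsection{Spheres and algebraic sets}
The next theorem is the main result of the paper.

\begin{thm}\label{thm:main}
Let $n\ge6$, $d=n-\lceil2\sqrt n\,\rceil$ and $\delta_1=\dots=\delta_n=1$. Let $P$ be a homogeneous real polynomial on $\R^{d+1}$, possibly zero, and put $Z=\{v\in\mathbb S^d:P(v)=0\}$. For every sufficiently large $\delta_0$ there are mutually equivalent beliefs on $\Omega=\R^n$ and a real analytic embedding $\iota:\mathbb S^d\to\R^n$ such that $\iota(Z)$ is an open and closed subset of $\Eq$.
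\end{thm}

\begin{exa}
For $n=6$ and $P=0$ we obtain a seven-agent game with a circle of equilibria. The proof places it as close as desired to the unit circle in the plane spanned by
\[
(1,-2,1,-1,2,-1)\quad\text{and}\quad(1,-3,2,2,-3,1).
\]
\end{exa}

\begin{cor}\label{cor:dim}
Let $n\ge6$ and $d=n-\lceil2\sqrt n\,\rceil$, and consider all games with $n+1$ agents, on arbitrary state spaces.
\begin{enumerate}
\item Every compact real algebraic subset of $\R^d$ is homeomorphic to a union of components of the equilibrium set of one of these games.
\item The largest value of $\dim\Eq$ lies between $d$ and $n-2$.
\item The least $k$ such that every $\Eq$ admits a continuous injection into $\R^k$ lies between $d+1$ and $n-1$.
\end{enumerate}
\end{cor}

\subsection{Equal risk tolerances}
Heterogeneous risk tolerances keep the number of agents small, but they are not needed for the phenomenon.

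\begin{thm}\label{thm:equal}
The conclusions of Theorems \ref{thm:four} and \ref{thm:main} remain valid if agent $0$ is replaced by $L$ agents with unit risk tolerance and identical beliefs, for every sufficiently large integer $L$. The equilibrium set then lies in an affine subspace that is identified with $\R^n$.
\end{thm}

\begin{rem}
The thresholds for $\delta_0$ and $L$ are not explicit, and the beliefs depend on $\delta_0$ or $L$. The games of Theorem \ref{thm:main} may have further equilibria outside $\iota(Z)$, and we do not claim that their continua survive perturbation. We do not know whether a continuum can occur with finitely many states, or with four, five or six agents.
\end{rem}

\section{Designing the Equilibrium Equations}\label{sec:construction}

\subsection{One extremely risk tolerant agent}\label{subsec:setup}
From now on, $n\ge2$, $\delta_1=\dots=\delta_n=1$ and $\delta_0=L\ge1$. Dependence on $L$ is usually suppressed. Multiplying $\Phi=(\Phi_i)_{i\in I}$ by a positive constant does not change $\Eq$, so we normalise it as
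\begin{equation}\label{eq:normal}
\Phi_i=qx_i/X\quad(i\in I_+),\qquad\Phi_0=c_L\,qx_0 .
\end{equation}
Here $X=n(n+L)$ and $c_L=(n+L-1)/(nX)$. About these two numbers we use only that $X\ge1$ and $c_L>0$, and that $X\to\infty$ and $c_L\to c_\infty\in[0,\infty)$ as $L\to\infty$.

Fix $M\ge6n$. Let $\XX$ be the Banach space of $f\in C^1(\R^n)$ for which $e^{-M|a|}(|f(a)|+|\nabla f(a)|)$ vanishes at infinity, with the supremum $\|f\|$ of this expression as norm. For vectors of functions we take the largest norm of a component.

Let $h(x)=x+\log x$, and let $W$ be the Lambert function, the inverse of $x\mapsto xe^x$. For non-empty $S\subseteq I_+$, define $K_S(a)$ as the unique $K>0$ with
\begin{equation}\label{eq:K}
\sum_{j\in S}(\log K-a_j)=\frac1K+\sum_{j\in I_+\setminus S}W(e^{a_j}/K).
\end{equation}
This smooth function is the limiting price of a state in which the agents in $S$ hold almost all of $X$.

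\begin{lem}\label{lem:limit}
Let $(\omega_j)_{j\in S}$ be positive with sum one, and put $b^L=\sum_{j\in S}h(\omega_jX)\be_j$. Then, as $L\to\infty$,
\[
\Phi(\cdot+b^L)\longrightarrow c_\infty\be_0+K_S\sum_{j\in S}\omega_j\be_j\quad\text{in }\XX^I.
\]
\end{lem}

\subsection{Approximation}
The function $K_S$ is invariant under translation by the space of transfers inside $S$,
\[
N_S=\Big\{v\in\R^n:\ v_j=0\text{ for }j\notin S,\ \textstyle\sum_jv_j=0\Big\}.
\]
Let $\XX_S$ consist of all functions in $\XX$ with this invariance.

\begin{defn}
A function $F\in\XX^I$ is \emph{attainable} if there are finitely supported measures $\nu_L\ge0$ with $\Phi[\nu_L]\to F$ in $\XX^I$ as $L\to\infty$.
\end{defn}

The attainable functions form a closed convex cone that is invariant under translations.

\begin{prop}\label{prop:approx}
Let $S\subseteq I_+$ be non-empty.
\begin{enumerate}
\item The constant $\be_0$ and the functions $e^{\bar a_S}\be_k$, $k\in S$, are attainable.
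\item Given $H_k\in\XX_S$ for $k\in S$, and $\eta>0$, there is an attainable $F$ with $F_i=0$ for $i\in I_+\setminus S$ and
\[
\|(F_k-F_j)-(H_k-H_j)\|\le\eta,\qquad j,k\in S.
\]
\end{enumerate}
\end{prop}

\subsection{Exact correction on a sphere}
Let $\mu_L$ be the measure on $\R^n$ with density
\[
\sum_{k\in I_+}\exp\big(-M|b-h(X)\be_k|\big).
\]
For a subspace $V\subseteq\R^n$ and $G\in\XX^n$, put $\|G\|_V=\max_i\sup_{v\in V}e^{-M|v|}|G_i(v)|$. A density on $V$ is also regarded as a measure on $\R^n$.

\begin{prop}\label{prop:exact}
Let $V\ne\{0\}$ be a subspace of $\R^n$ with unit sphere $\Sigma$. Assume that for each $k\in I_+$ there is $\theta^k\in V^\perp$ with
\begin{equation}\label{eq:theta}
\theta^k_k<0\quad\text{and}\quad\theta^k_k<\theta^k_j\quad\text{for all }j\in I_+\setminus\{k\}.
\end{equation}
Then there are a constant $C$ and an even probability density $\varrho$ on $V$, with $\int_Ve^{M|v|}\varrho(v)\,\ud v<\infty$, such that the following holds for all sufficiently large $L$. For every $G\in\XX^n$ there is a signed measure $\nu'$ with
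\[
|\nu'|\le C\|G\|_V\,\mu_L\qquad\text{and}\qquad
\Phi_i[\nu']=\varrho*G_i\ \text{ on }\Sigma,\quad i\in I_+.
\]
\end{prop}

Neither $C$ nor $\varrho$ depends on $L$. The error left by Proposition \ref{prop:approx} can therefore be removed on $\Sigma$ by a correction small enough to keep the measure positive.

\begin{rem}
The loss of $2\sqrt n$ dimensions arises as follows. We divide $I_+$ into $m$ groups of size at most $p$. To apply Proposition \ref{prop:approx} to arbitrary functions on $V$, we need $V$ to contain no non-zero transfer inside a group, which costs $p-1$ dimensions. The sphere costs one more, and each group has one remaining equation. The total is $p+m$, subject to $pm\ge n$.
\end{rem}

\appendix

\section{Proofs}\label{sec:proofs}

The letter $C$ without an index denotes a constant that may change from line to line.

\subsection{Proof of Proposition \ref{prop:param}}\label{subsec:param}
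Put $Y_i=C_i+\delta_{-i}$. The conditions of Theorem \ref{thm:AK} say that $Y_i>0$, $\sum_iY_i=X$, $\EE_\QQ[Y_i]=\delta_{-i}$, and
\begin{equation}\label{eq:foc}
Y_ie^{Y_i/\delta_i}=k_i\,\ud\PP_i/\ud\QQ
\end{equation}
for constants $k_i>0$. Given an equilibrium, define $a$ by $e^{a_i+\ell_i}=(k_i/k_0)\,\ud\PP_i/\ud\PP_0$. Uniqueness in \eqref{eq:state} gives $Y_i=x_i(a+\ell)$ and $\ud\QQ/\ud\PP_0=k_0\,q(a+\ell)$. The budget equations then give $a\in\Eq$.

Conversely, let $a\in\Eq$. By \eqref{eq:state}, $Xq(b)\le\sum_{i\in I}e^{b_i}$. Hence $q(a+\ell)$ is integrable and defines $\QQ$, and $Y_i=x_i(a+\ell)$ satisfies \eqref{eq:foc}. The ratios $\EE_\QQ[Y_i]/\delta_{-i}$ agree, and they equal one because $\sum_iY_i=\sum_i\delta_{-i}$. The two constructions are inverse to each other.

Finally, \eqref{eq:foc} gives $\EE_{\PP_i}[e^{-Y_i/\delta_i}]=\delta_{-i}/k_i$. Thus $\log k_i=\mathbb U_i(C_i)/\delta_i+\delta_{-i}/\delta_i+\log\delta_{-i}$, which proves the last assertion.

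\subsection{Derivatives of the kernel}
Replace $e^{b_i}$ in \eqref{eq:state} by $z_i>0$, and allow $z_0$ to vary as well. Then $q$ is homogeneous of degree one in $z$, and $x$ of degree zero. Set
\[
y_j=\frac1{1+x_j/\delta_j},\qquad T_j=x_jy_j=\delta_j(1-y_j),\qquad T=\sum_{j\in I}T_j,\qquad w_j=\frac{T_j}T .
\]
Differentiation gives $\ud x_j=T_j(\ud z_j/z_j-\ud q/q)$, and these differentials sum to zero. Therefore
\begin{equation}\label{eq:first}
z_j\frac{\partial q}{\partial z_j}=qw_j,\qquad
z_j\frac{\partial x_i}{\partial z_j}=T_j(1_{i=j}-w_i).
\end{equation}
Writing $\partial_j=\partial/\partial b_j$ for $j\in I_+$, we obtain
\begin{equation}\label{eq:logder}
\partial_j\log\Phi_i=y_i1_{i=j}+(1-y_i)w_j .
\end{equation}
These numbers are non-negative and their sum over $j$ is at most one. Hence
\begin{equation}\label{eq:growth}
|\nabla\Phi_i(a+b)|\le\Phi_i(a+b)\le e^{|a|}\Phi_i(b).
\end{equation}

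\begin{lem}\label{lem:der}
Suppose that $X\ge1$ and that all $\delta_j\ge1$. For every multi-index $\alpha=(\alpha_j)_{j\in I}$ there is $C$, depending only on $n$ and $\alpha$, such that
\[
|z^\alpha\partial_z^\alpha(qx_i/X)|\le Cqx^\alpha\quad(i\in I),\qquad|z^\alpha\partial_z^\alpha q|\le Cqx^\alpha .
\]
\end{lem}

\begin{proof}
We have $T\ge\sum_jx_j/(1+x_j)\ge X/(1+X)\ge1/2$. Thus the quantities $x_j/X$, $y_j$, $w_j$, $1/T$, $1/\delta_j$ and $1/X$ all lie in $[0,2]$. Since $\partial y_j/\partial x_j=-y_j^2/\delta_j$ and $\partial T_j/\partial x_j=y_j^2$, the polynomials in these quantities are closed under each $\partial/\partial x_l$, with $X$ held fixed. By \eqref{eq:state} and \eqref{eq:first},
\[
\frac{\partial q}{\partial z_j}=e^{-x_j/\delta_j}\frac{y_j}T,\qquad
\frac{\partial x_i}{\partial z_j}=q^{-1}e^{-x_j/\delta_j}y_j(1_{i=j}-w_i).
\]
By induction, $\partial_z^\alpha(qx_i/X)$ equals $q^{1-|\alpha|}\exp(-\sum_j\alpha_jx_j/\delta_j)$ times such a polynomial, whose coefficients do not depend on $X$ or the $\delta_j$. Multiplying by $z^\alpha$ gives the first bound, and summing over $i$ gives the second.
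\end{proof}

For non-empty $S\subseteq I_+$ and an integer $J\ge2$, define the operator
\[
\DD_{S,J}=\prod_{j\in I\setminus S}\ \prod_{l=0}^{J-1}(\partial_j-l),\qquad\text{where }\partial_0=1-\partial_1-\dots-\partial_n .
\]
It has constant coefficients on $\R^n$. On functions of $z$ that are homogeneous of degree one, it acts as $\prod_{j\in I\setminus S}z_j^J\partial_{z_j}^J$.

\subsection{Proof of Theorem \ref{thm:upper}}
For $\bar x$ in the closed simplex $\{\bar x\ge0:\sum_j\bar x_j=X\}$ and $v\in\Cx^n$ near zero, consider the system
\[
x_je^{x_j/\delta_j}=\bar x_je^{\bar x_j/\delta_j}e^{v_j-t}\quad(j\in I),\qquad\sum_jx_j=X,
\]
in the unknowns $(x,t)$. At $(x,t,v)=(\bar x,0,0)$, its Jacobian in $(x,t)$ is invertible because $T>0$. The implicit function theorem and compactness give a solution that is holomorphic and bounded for $|v|<\varepsilon$, with $\varepsilon$ and the bound independent of $\bar x$. Taking $\bar x=x(b)$, we see that $v\mapsto\Phi_i(b+v)$ extends holomorphically to $|v|<\varepsilon$, with modulus at most $Cq(b)$. Integration shows that $\Phi_i[\nu]$ is real analytic. In particular, $\Eq$ is closed. It is bounded by Proposition \ref{prop:param}, since $|C_i|\le X$.

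Let $n\ge2$. For distinct $i,j\in I_+$, \eqref{eq:logder} gives
\[
\Big(\frac{\partial_i}{\delta_i}-\frac{\partial_j}{\delta_j}\Big)\log\Phi_i
=\frac{y_i}{\delta_i}+\frac{(1-y_i)(y_j-y_i)}T
>\frac{y_i}{\delta_i}(1-w_i)>0 .
\]
Thus $\Phi_1[\nu]-\Phi_2[\nu]$ has strictly positive derivative in the direction $\be_1/\delta_1-\be_2/\delta_2$. Its zero set $\mathcal H\supseteq\Eq$ is a closed analytic hypersurface, and projection along this direction is an injective local diffeomorphism from $\mathcal H$ to $\R^{n-1}$. Consequently, no component of $\mathcal H$ is compact. If $\dim\Eq=n-1$, then $\Eq$ contains a non-empty open subset of $\mathcal H$, and by analyticity a whole component. This contradicts the compactness of $\Eq$.

\subsection{Proof of Lemma \ref{lem:limit}}
From here on we use the normalisation of \S\ref{subsec:setup}. Take $b=a+b^L$ in the first part of \eqref{eq:state}, and regard $q$ as a free variable. Locally uniformly in $(a,q)\in\R^n\times(0,\infty)$,
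\[
x_0\to1/q,\qquad x_j-\omega_jX\to a_j-\log q\quad(j\in S),
\]
while $x_j=W(e^{a_j}/q)$ for $j\in I_+\setminus S$. The equation $\sum_jx_j=X$ therefore converges to \eqref{eq:K}. By strict monotonicity in $q$, we get $q(\cdot+b^L)\to K_S$ locally uniformly. The same convergence follows for $x_j/X$, $qx_0$, $y_j$ and $w_j$. By \eqref{eq:logder}, the claimed limit holds in $C^1$ on compact sets. The bound \eqref{eq:growth} and $M>1$ upgrade this to convergence in $\XX^I$.

\subsection{Proof of Proposition \ref{prop:approx}}
The variables $v_j=a_j-\bar a_S$, $j\in I\setminus S$, are linear coordinates on $N_S^\perp$. With $\zeta_j=e^{v_j}$, we have $K_S(a)=e^{\bar a_S}\mathsf k(\zeta)$, where
\begin{equation}\label{eq:k}
|S|\log\mathsf k=\zeta_0/\mathsf k+\sum_{j\in I_+\setminus S}W(\zeta_j/\mathsf k).
\end{equation}
The function $\mathsf k$ is analytic near $\zeta=0$, and $\mathsf k(0)=1$.

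\begin{lem}\label{lem:nonzero}
For every $J\ge2$, the function $\DD_{S,J}K_S$ is not identically zero.
\end{lem}

\begin{proof}
It equals $e^{\bar a_S}\zeta^\alpha\partial^\alpha\mathsf k$ with $\alpha=(J,\dots,J)$. It suffices to show that the Taylor coefficient of $\zeta^\alpha$ in $\mathsf k$ is non-zero. Put $g(y)=|S|^{-1}\big(\zeta_0y+\sum_{j\in I_+\setminus S}W(\zeta_jy)\big)$. Then $y=t/\mathsf k(t\zeta)$ satisfies $y=te^{-g(y)}$, and $\mathsf k(t\zeta)=e^{g(y)}$. For $N=|\alpha|\ge2$, Lagrange inversion gives
\[
[t^N]\,\mathsf k(t\zeta)=\frac1N[y^{N-1}]\,g'(y)e^{(1-N)g(y)}=\frac1{1-N}[y^N]\,e^{(1-N)g(y)} .
\]
With $c=(1-N)/|S|<0$, the last exponential is $e^{c\zeta_0y}\prod_je^{cW(\zeta_jy)}$. All Taylor coefficients of $e^{cu}$ are non-zero. So are those of
\[
e^{cW(u)}=\sum_{l\ge0}c(c-l)^{l-1}u^l/l!,
\]
an expansion that also follows from Lagrange inversion (see \cite{CGHJK96}). The claim follows.
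\end{proof}

\begin{lem}\label{lem:dense}
The translates of $K_S$ span a dense subspace of $\XX_S$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:der} to $q(\cdot+b^L)$ and let $L\to\infty$, in the sense of distributions. This gives $|\DD_{S,3}K_S|\le CK_S\prod_{j\in I\setminus S}x_j^3$, where the $x_j$ now denote the summands on the right of \eqref{eq:k}. They satisfy $x_j\le\min(\zeta_j,n\log\mathsf k)$. Also, $0\le\mathsf k-1\le\mathsf k\log\mathsf k\le\sum_j\zeta_j$. Hence
\[
|\DD_{S,3}K_S|\le Ce^{\bar a_S}\,\mathsf k^2\prod_j\min(1,\zeta_j)^3
\le Ce^{\bar a_S}\prod_je^{5v_j/2-|v_j|/2}.
\]
Thus $\DD_{S,3}K_S=e^{s\cdot a}g(a)$, where $|s|\le1+5n\le M$ and $g$ decays exponentially on $N_S^\perp$. By Lemma \ref{lem:nonzero}, the Fourier transform of $g$ on $N_S^\perp$ is a non-zero analytic function.

Suppose that a signed measure $\beta$ on $N_S^\perp$, with $\int e^{M|a|}\ud|\beta|<\infty$, annihilates all translates of $K_S$. Applying $\DD_{S,3}$ in the translation variable gives $\int g(a+b)e^{s\cdot a}\beta(\ud a)=0$ for all $b$. Taking Fourier transforms, we find $\beta=0$. By the Hahn-Banach theorem, every $f\in\XX_S$ is a limit of linear combinations $f_l$ of translates of $K_S$ in the norm $\sup_ae^{-M|a|}|f(a)|$.

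If $\varphi$ is smooth with compact support, then $\varphi*f_l\to\varphi*f$ in $\XX$. Translation is strongly continuous on $\XX$. Hence $\varphi*f_l$ lies in the closed span of the translates, and $\varphi*f\to f$ along an approximate identity.
\end{proof}

We now prove the proposition. For fixed $L$, the function $\Phi(\cdot-t\sum_{j\in I_+}\be_j)$ tends to $c_Le^{-X/L}\be_0$ as $t\to\infty$. The convergence holds in $\XX^I$ by \eqref{eq:logder} and \eqref{eq:growth}, so $\be_0$ is attainable. By Lemma \ref{lem:limit} and closedness of the cone, $c_\infty\be_0+K_S\be_k$ is attainable for $k\in S$. Translate this function by $t\sum_{j\in S}\be_j$ and multiply it by $e^{-t}$. Its $k$th component becomes $e^{\bar a_S}\mathsf k(e^{-t}\zeta)$, and letting $t\to\infty$ proves (1).

For (2), use Lemma \ref{lem:dense} to approximate $H_k$ within $\eta/2$ by $H_k^+-H_k^-$, where $H_k^\pm$ are non-negative combinations of translates of $K_S$. Set
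\[
F_k=H_k^++\sum_{j\in S\setminus\{k\}}H_j^-\quad(k\in S),\qquad F_i=0\quad(i\in I_+\setminus S).
\]
With a suitable constant as $F_0$, this is attainable and has the required differences.

\subsection{Proof of Theorem \ref{thm:four}}
The map
\[
\Gamma(a)=\big(\sin a_3,\ e^{(a_1+a_2)/2}-1,\ e^{(a_1+a_3)/2}-1\big)
\]
has non-degenerate zeros at $l\pi(-1,1,1)$, $l=1,\dots,r$. Every map sufficiently close to it in $\XX^3$ has at least $r$ non-degenerate zeros.

Since $\sin a_3\in\XX_{\{1,2\}}$, there is an attainable $F$ with $F_1-F_2$ as close to $\sin a_3$ as desired. For $\Lambda>0$, the function
\[
F+\Lambda\big(1,\ e^{(a_1+a_2)/2},\ e^{(a_1+a_2)/2},\ e^{(a_1+a_3)/2}\big)
\]
is attainable too. Let $U=\Phi[\nu_L]$ approximate it. If first $\Lambda$ and then $L$ are large, the map
\[
\big(U_1-U_2,\ (U_1-U_0)/\Lambda,\ (U_3-U_0)/\Lambda\big)
\]
is close to $\Gamma$. Its zeros are the equilibria of the game represented by $\nu_L$, whose state space may be taken to be the finite support of $\nu_L$. Non-degenerate zeros are isolated and persist under small changes of the beliefs.

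\subsection{Proof of Proposition \ref{prop:exact}}
For $i,k\in I_+$, write $\Phi_i^k(b)=\Phi_i(b+h(X)\be_k)$. For $s\in\Cx^n$ we set $s_0=1-\sum_{j\in I_+}s_j$, while $s\cdot b=\sum_{j\in I_+}s_jb_j$.

\subsubsection{Laplace transforms of the kernel}
Given $J\ge3$, abbreviate $\DD_k=\DD_{\{k\},J}$, and let $O_k$ be the convex tube of all $s\in\Cx^n$ with
\[
\re s_k<-1,\qquad\re(s_j-s_k)>1\quad(j\in I_+\setminus\{k\}),\qquad|\re s_j|<J-1\quad(j\in I).
\]

\begin{lem}\label{lem:laplace}
For $L\ge2J$, the integrals
\[
A_{ki}(s)=\int_{\R^n}e^{-s\cdot b}\,\DD_k\Phi_i^k(b)\,\ud b,\qquad s\in O_k,
\]
converge absolutely, with a bound depending only on $n$ and $J$. As $L\to\infty$, they converge pointwise to $1_{i=k}A_k^\infty(s)$, where $A_k^\infty$ is holomorphic and not identically zero.
\end{lem}

\begin{proof}
Change variables from $b$ to $(x_j)_{j\in I\setminus\{k\}}$, where $x=x(b+h(X)\be_k)$. With $x_0$ eliminated, the derivative of $b$ with respect to $(x_1,\dots,x_n)$ has entries $1_{i=j}/T_i+1/T_0$ and determinant $T/\prod_{j\in I}T_j$. Eliminating $x_k$ instead does not change the absolute value of the determinant. Since $\sum_{j\in I}s_j=1$, equation \eqref{eq:state} gives
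\[
q\,e^{-s\cdot b}=(x_k/X)^{-s_k}\prod_{j\in I\setminus\{k\}}x_j^{-s_j}e^{-(s_j/\delta_j-s_k)x_j}.
\]
For $s\in O_k$, $L\ge2J$ and $j\in I\setminus\{k\}$, we have $\re(s_j/\delta_j-s_k)\ge1/2$ and $1<J-\re s_j<2J$. Furthermore,
\[
\frac1{T_j}\le1+\frac1{x_j},\qquad\frac{|(x_k/X)^{-s_k}|}{T_k}\le2,\qquad T\le1+\sum_{j\ne k}x_j .
\]
By Lemma \ref{lem:der}, the transformed integrand is at most $C\prod_{j\ne k}(1+x_j)^{2J+1}e^{-x_j/2}$ in modulus. This proves the uniform bound.

The bound holds for an open set of values of $\re s$. Hence, for each fixed $s\in O_k$, the tails of the integrals over $b$ are small uniformly in $L$. By Lemma \ref{lem:limit}, $\DD_k\Phi_i^k\to1_{i=k}\DD_kK_{\{k\}}$ as distributions. It follows that $\DD_kK_{\{k\}}$ has an absolutely convergent Laplace transform $A_k^\infty$ on $O_k$, and that $A_{ki}\to1_{i=k}A_k^\infty$. Lemma \ref{lem:nonzero} shows that $A_k^\infty\not\equiv0$.
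\end{proof}

\subsubsection{Choice of constants}
Rescale the vectors in \eqref{eq:theta} so that $\theta_k^k\le-10$ and $\theta_j^k-\theta_k^k\ge10$ for $j\in I_+\setminus\{k\}$. Put
\[
\Theta=\max_k|\theta^k|,\qquad R=M+\Theta+4,\qquad R'=6(n+1)R,\qquad\vartheta=\frac{R+2}{R+3}.
\]
Choose $\gamma\in(\sqrt\vartheta,1)$, then $\kappa>0$, and then $r\ge1$, such that
\begin{equation}\label{eq:constants}
4\sqrt n\,\kappa R\le1,\qquad\gamma e^{\kappa R'}<\cos(\kappa R),\qquad\frac{(2n+2)\log2}r\le\frac\kappa{2\sqrt n}.
\end{equation}
Consider the convex tube
\[
\mathcal T=\{(\sigma,t)\in\Cx^n\times\Cx:\ 1/2<\re t<7r,\ |\re\sigma|<4\re t\}.
\]
Finally, take $J$ so large that $\sigma+t\theta^k\in O_k$ for all $(\sigma,t)\in\mathcal T$ and all $k$. Below, $L$ is sufficiently large, and constants $C$ depend only on the choices just made.

For $\xi\in\R^n$, let $\phi(\xi)=\sum_{j\in I_+}\cosh(\kappa\xi_j)$. Then
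\[
\tfrac12e^{\kappa|\xi|/\sqrt n}\le\phi(\xi)\le ne^{\kappa|\xi|},\qquad\phi(\xi+\xi')\le e^{\kappa|\xi'|}\phi(\xi).
\]

\subsubsection{A lower bound for the determinant}
On $\mathcal T$, define
\[
D(\sigma,t)=\det\big[A_{ki}(\sigma+t\theta^k)\big]_{k,i\in I_+}.
\]
Let $\mathbb B_\xi\subset\mathcal T$ be the ball with centre $(\ii\xi,1)$ and radius $1/(1+\Theta)$. We claim that
\begin{equation}\label{eq:det}
\text{the average of }-\log|D|\text{ over }\mathbb B_\xi\text{ is at most }C\phi(\xi)^{1/2}.
\end{equation}

By Lemma \ref{lem:laplace}, $|D|\le D_0$ for a constant $D_0\ge1$, and $D$ converges pointwise to $\prod_kA_k^\infty(\sigma+t\theta^k)\not\equiv0$. Thus $u=\log(D_0/|D|)$ is non-negative and superharmonic on $\mathcal T\subset\R^{2n+2}$. At one fixed point of $\mathcal T$ it is bounded uniformly in large $L$.

Write $\bar u(\zeta,\rho)$ for the average of $u$ over the ball with centre $\zeta$ and radius $\rho$. It is non-increasing in $\rho$ and at most $u(\zeta)$. If $|\zeta'-\zeta|\le\rho$ and the closed ball of radius $2\rho$ about $\zeta$ lies in $\mathcal T$, then
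\begin{equation}\label{eq:chain}
\bar u(\zeta',\rho)\le2^{2n+2}\bar u(\zeta,2\rho)\le2^{2n+2}\bar u(\zeta,\rho).
\end{equation}
Averages over concentric balls are comparable for the same reasons. Chaining shows that the averages over any two balls with closures in $\mathcal T$ are comparable. The constant depends only on the two balls, and is unchanged if both are translated by the same imaginary vector. In particular, $\bar u((0,4r),r)\le C$, and the average of $u$ over $\mathbb B_\xi$ is at most $C\bar u((\ii\xi,4r),r)$. Applying \eqref{eq:chain} with $\rho=r$ at most $1+|\xi|/r$ times gives
\[
\bar u((\ii\xi,4r),r)\le C\,2^{(2n+2)|\xi|/r}\le Ce^{\kappa|\xi|/(2\sqrt n)},
\]
which proves \eqref{eq:det}.

\subsubsection{The dual estimate}
For a vector $\beta=(\beta_i)_{i\in I_+}$ of finite signed measures on $\Sigma$, define
\[
\psi_k(b)=\sum_{i\in I_+}\int\Phi_i^k(a+b)\,\beta_i(\ud a),\qquad
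\mathcal N(\beta)=\sum_{k\in I_+}\int|\psi_k(b)|e^{-M|b|}\,\ud b.
\]
Put $B_i(s)=\int e^{s\cdot a}\beta_i(\ud a)$ and $|B|=\max_i|B_i|$.

\begin{lem}\label{lem:dual}
For all $x,\xi\in\R^n$ with $|x|\le R$,
\[
|B(x+\ii\xi)|\le C\exp\big(Ce^{\kappa|\xi|}\big)\,\mathcal N(\beta).
\]
\end{lem}

\begin{proof}
By homogeneity, it suffices to prove the bound without the factor $\mathcal N(\beta)$ when $\beta\ne0$ and $\mathcal N(\beta)\le1$. For $\tau>0$, put
\[
\MM(\tau)=\sup_{\xi\in\R^n}|B(\ii\xi)|e^{-\tau\phi(\xi)}.
\]
This is positive and bounded by the total variation of $\beta$. We shall bound $\MM(1)$ independently of that total variation.

\emph{Step 1: use of the sphere.} Since $\beta$ is carried by $\{|a|=1\}$, the function $(\xi,t)\mapsto e^tB_i(\ii\xi)$ is harmonic on $\R^{n+1}$. An $l$th directional derivative of a harmonic function is at most $((n+1)l/R')^l$ times its supremum on the surrounding ball of radius $R'$ \cite[Theorem 2.10]{GT01}. Summing the Taylor series, and using $e(n+1)R/R'<1/2$, we obtain for $|x|\le R$
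\begin{equation}\label{eq:sphere}
|B(x+\ii\xi)|\le2e^{R'}\sup_{|\xi'|\le R'}|B(\ii\xi+\ii\xi')|
\le C\MM(\tau)\exp\big(\tau e^{\kappa R'}\phi(\xi)\big).
\end{equation}

\emph{Step 2: interpolation.} On $O_k$, the Laplace transform of $\DD_k\psi_k$ is
\[
\Psi_k(s)=\sum_{i\in I_+}A_{ki}(s)B_i(s).
\]
Fix $0<\tau\le1$, and let $\Xi_\tau(s)=\exp\big(-\tau\sum_{j\in I_+}\cos(\kappa s_j)\big)$. For $|x|\le R$,
\begin{equation}\label{eq:Xi}
e^{-\tau\phi(\xi)}\le|\Xi_\tau(x+\ii\xi)|\le e^{-\tau\cos(\kappa R)\phi(\xi)}.
\end{equation}
The inverse Laplace transform
\[
\chi_\tau(b)=(2\pi)^{-n}\int e^{(x+\ii\xi)\cdot b}\,\Xi_\tau(x+\ii\xi)\,\ud\xi
\]
does not depend on the choice of $x$ with $|x|\le R$. Take $x=-Rb/|b|$, and use $e^{-y}\le1/y$ together with the exponential growth of $\phi$. This shows that $\chi_\tau$ and its derivatives up to order $nJ$ are bounded by $C\tau^{-1}e^{-R|b|}$.

Let $g=\chi_\tau*\DD_k\psi_k=(\DD_k\chi_\tau)*\psi_k$. The integration by parts is justified because, for fixed $L$ and $\beta$, every derivative of $\psi_k$ is $O(e^{|b|})$ by Lemma \ref{lem:der}. From $\mathcal N(\beta)\le1$ we get
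\[
|g(b)|\le C\tau^{-1}e^{M|b|}.
\]
For a second bound, invert the Laplace transform $\Xi_\tau\Psi_k$ of $g$ along $\re s=\theta^k-3b/|b|$. We use \eqref{eq:sphere} with $\gamma\tau$ in place of $\tau$, then \eqref{eq:Xi}, and then the second inequality in \eqref{eq:constants}. The result is
\[
|g(b)|\le C\tau^{-1}\MM(\gamma\tau)\,e^{\theta^k\cdot b-3|b|}.
\]
Since $(1-\vartheta)R-3\vartheta=-2$, the two bounds give
\[
e^{-\theta^k\cdot b}|g(b)|\le C\tau^{-1}\min\big(e^{R|b|},\,\MM(\gamma\tau)e^{-3|b|}\big)\le C\tau^{-1}\MM(\gamma\tau)^\vartheta e^{-2|b|}.
\]
Taking Laplace transforms and dividing by $\Xi_\tau$, we conclude that
\begin{equation}\label{eq:Psi}
|\Psi_k(s)|\le C\tau^{-1}\MM(\gamma\tau)^\vartheta e^{\tau\phi(\im s)}\qquad\text{if }|\re s-\theta^k|\le1 .
\end{equation}

\emph{Step 3: division.} Since $\theta^k\in V^\perp$, we have $B(\sigma+t\theta^k)=B(\sigma)$. Hence
\[
\Psi_k(\sigma+t\theta^k)=\sum_iA_{ki}(\sigma+t\theta^k)B_i(\sigma),\qquad k\in I_+.
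\]
On $\mathbb B_\xi$ we have $|\sigma+t\theta^k-\theta^k-\ii\xi|\le1$. Cramer's rule and \eqref{eq:Psi} therefore give, on this ball,
\[
|D(\sigma,t)B_i(\sigma)|\le C\tau^{-1}\MM(\gamma\tau)^\vartheta\exp\big(\tau e^\kappa\phi(\xi)\big).
\]
The function $\log|B_i(\sigma)|$ is subharmonic in $(\sigma,t)$. Averaging over $\mathbb B_\xi$ and using \eqref{eq:det}, we find
\[
\log|B(\ii\xi)|\le\log(C/\tau)+\vartheta\log\MM(\gamma\tau)+\tau e^\kappa\phi(\xi)+C\phi(\xi)^{1/2}.
\]
By \eqref{eq:constants}, $e^\kappa<1/\gamma$. Subtract $(\tau/\gamma)\phi(\xi)$ and maximise the resulting quadratic in $\phi(\xi)^{1/2}$ to obtain
\[
\log\MM(\tau/\gamma)\le C/\tau+\vartheta\log\MM(\gamma\tau),\qquad0<\tau\le1 .
\]

\emph{Step 4: iteration.} Apply the last inequality with $\tau=\gamma,\gamma^3,\dots,\gamma^{2l-1}$. This gives
\[
\log\MM(1)\le C\sum_{j=0}^{l-1}\vartheta^j\gamma^{-2j-1}+\vartheta^l\log\MM(\gamma^{2l}).
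\]
The series converges because $\vartheta<\gamma^2$. The last term has non-positive upper limit because $\MM$ is bounded. Thus $\MM(1)\le C$, and \eqref{eq:sphere} with $\tau=1$ proves the lemma.
\end{proof}

\subsubsection{Construction of the correction}
Use orthonormal coordinates on $V$. Let $\chi$ be the inverse Laplace transform on $V$ of $\Xi(s)=\exp\big(-\sum_j\cos(4\sqrt n\,\kappa s_j)\big)$. By \eqref{eq:constants}, for $x,\xi\in V$ with $|x|\le R$,
\[
|\Xi(x+\ii\xi)|\le\exp\Big(-\tfrac12\sum_j\cosh(4\sqrt n\,\kappa\xi_j)\Big).
\]
The function $\chi$ is real, even, non-zero and $O(e^{-R|v|})$. Define $\varrho=\chi^2/\int_V\chi^2$.

The Laplace transform $\widehat\varrho(x+\ii\xi)$ is a constant multiple of $\int_V\Xi(x+\ii\xi-\ii\xi')\,\Xi(\ii\xi')\,\ud\xi'$. One of $\xi'$ and $\xi-\xi'$ has a coordinate of modulus at least $|\xi|/(2\sqrt n)$. Keeping half of the exponent for integrability, we get
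\[
|\widehat\varrho(x+\ii\xi)|\le C\exp\big(-\tfrac14\cosh(2\kappa|\xi|)\big),\qquad|x|\le R .
\]
This decay dominates the growth in Lemma \ref{lem:dual}. By Laplace inversion on $V$, the density $\varrho*\beta_i$ satisfies $|\varrho*\beta_i(v)|\le Ce^{-R|v|}\mathcal N(\beta)$. Since $R>M$ and $\varrho$ is even,
\[
\Big|\sum_i\int(\varrho*G_i)\,\ud\beta_i\Big|
=\Big|\sum_i\int_VG_i(v)\,(\varrho*\beta_i)(v)\,\ud v\Big|\le C\|G\|_V\,\mathcal N(\beta).
\]

Thus $(\psi_k)_k\mapsto\sum_i\int(\varrho*G_i)\,\ud\beta_i$ is a well-defined linear functional, of norm at most $C\|G\|_V$, on a subspace of $L^1(e^{-M|b|}\ud b)^n$. By the Hahn-Banach theorem, there are measurable functions $\varphi_k$ with $|\varphi_k|\le C\|G\|_V$ such that, for all $\beta$,
\[
\sum_i\int(\varrho*G_i)\,\ud\beta_i=\sum_k\int\psi_k(b)\varphi_k(b)e^{-M|b|}\,\ud b .
\]
Let $\nu'$ have density $\sum_k\varphi_k(b-h(X)\be_k)\exp(-M|b-h(X)\be_k|)$. Then $|\nu'|\le C\|G\|_V\mu_L$. Taking $\beta$ to be a unit mass at $a\in\Sigma$ in its $i$th component gives $\Phi_i[\nu'](a)=\varrho*G_i(a)$, as required.

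\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Groups and subspaces}
Let $p=\lceil\sqrt n\,\rceil$ and $m=\lceil n/p\rceil$. Considering separately the cases $(p-1)^2<n\le p(p-1)$ and $p(p-1)<n\le p^2$ shows that $p+m=\lceil2\sqrt n\,\rceil$. Since $n\ge6$, we have $p\ge3$ and $n\ge2p$. Divide $I_+$ into consecutive groups $S_1,\dots,S_m$, all of size $p$ except possibly the last. Write $S(k)$ for the group containing $k$. Define
\[
V=\Big\{a\in\R^n:\ \sum_{j=1}^nj^la_j=0\text{ for }l=1,\dots,p-1\Big\},
\]
let $\Sigma$ be its unit sphere, and put $V_0=\{a\in V:\bar a_{S_1}=\dots=\bar a_{S_m}=0\}$.

The space $V^\perp$ consists of the vectors $(Q(j))_{j\in I_+}$, where $Q$ is a polynomial of degree less than $p$ with $Q(0)=0$. This has three consequences.
\begin{itemize}
\item The vectors $\theta_j^k=(j-k)^2-k^2$ satisfy \eqref{eq:theta}.
\item Such a polynomial is constant on $S_1$ only if it is zero. Hence the $p-1+m$ equations defining $V_0$ are independent, so $\dim V=n-p+1$ and $\dim V_0=d+1$.
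\item By the Vandermonde determinant, $V\cap N_S=\{0\}$ for each group $S$.
\end{itemize}
For each group $S$, choose a linear projection $\pi_S$ of $\R^n$ onto $V$ that vanishes on $N_S$. Counting dimensions gives $\ker\pi_{S_1}=N_{S_1}$. Fix $M\ge6n$ larger than the norms of all these projections, and let $\varrho$ be given by Proposition \ref{prop:exact}. Convolution with $\varrho$ is a bounded operator on $\XX$.

For $u\in\R^n$ or $u\in\R^I$, define $\Pi u\in\R^n$ by $(\Pi u)_k=u_k-u_{\min S(k)}$. Then $\Pi^2=\Pi$, and $\Pi u=0$ means that $u$ is constant on each group.

\subsubsection{The target}
Identify $V_0$ isometrically with $\R^{d+1}$, and extend $P$ to $V$ through the orthogonal projection onto $V_0$. Define polynomials on $V$ by $g_{p+2}(v)=|v|^2-1$, $g_{p+3}=P$, and $g_k=0$ for all other $k\in I_+$. Set
\[
f_k(a)=e^{a_k}-e^{(\pi_{S(k)}a)_k}+g_k(\pi_{S(k)}a),\qquad k\in I_+ .
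\]
Note that $f_k=g_k$ on $V$.

\begin{lem}\label{lem:realise}
Let $\varepsilon>0$. There is $\Lambda>0$ such that, for all sufficiently large $L$, there is a measure $\nu$ representing a game for which $U=\Phi[\nu]$ satisfies
\begin{gather}
\Pi U=\Pi f\ \text{ on }\Sigma,\qquad\|\Pi U-\Pi f\|\le\varepsilon,\label{eq:real1}\\
\big\|(U_k-U_0)/\Lambda-(e^{\bar a_{S(k)}}-1)\big\|\le\varepsilon,\qquad k\in I_+ .\label{eq:real2}
\end{gather}
\end{lem}

\begin{proof}
Convolution with $\varrho$ multiplies each exponential in $f$ by a positive constant. It is also a bijection on the polynomials on $V$ of any bounded degree. Hence $f=\varrho*\tilde f$, where $\tilde f_k$ is a positive multiple of $e^{a_k}$ plus an element of $\XX_{S(k)}$. Similarly, Proposition \ref{prop:approx}(1) gives an attainable $E$ with $\Pi E=0$, $\varrho*E_0=1$ and $\varrho*E_k=e^{\bar a_{S(k)}}$.

By Lemma \ref{lem:limit}, \eqref{eq:growth} and dominated convergence, $\Phi[\mu_L]$ converges in $\XX^I$ to some $Y$ with $|Y_i|+|\nabla Y_i|\le Ce^{|a|}$. Put $Y_k'=Y_k\circ\pi_{S(k)}$ for $k\in I_+$. Then $Y_k'\in\XX_{S(k)}$, and $Y_k'=Y_k$ on $V$.

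We shall choose $\eta\in(0,1)$ small, then $\Lambda$ large, and then $L$ large. Constants $C$ depend on none of these. Proposition \ref{prop:approx}, with (1) applied to singletons and (2) to each group, gives an attainable $F$ with
\[
\|\Pi(F-\tilde f+\eta Y')\|\le\eta^2 .
\]
Choose finitely supported $\nu_L\ge0$ with $\Phi[\nu_L]\to F+\Lambda E$, and set
\[
G=\Pi\tilde f-\Pi\Phi[\nu_L+\eta\mu_L].
\]
For large $L$, the function $G$ is within $2\eta^2$ of $\eta\Pi(Y'-Y)$, which vanishes on $V$. Therefore $\|G\|\le C\eta$ and $\|G\|_V\le2\eta^2$. Proposition \ref{prop:exact} provides $\nu'$ with $|\nu'|\le C\eta^2\mu_L$ and $\Phi_i[\nu']=\varrho*G_i$ on $\Sigma$. Define
\[
\nu=\varrho*(\nu_L+\eta\mu_L)+\nu' .
\]
The triangle inequality gives $\varrho*\mu_L\ge c\mu_L$ with $c=\int_Ve^{-M|v|}\varrho(v)\,\ud v>0$. Thus $\nu\ge(c\eta-C\eta^2)\mu_L$, which is positive for small $\eta$. Also $\int e^{|b|}\nu(\ud b)<\infty$, so $\nu$ represents a game.

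Since $\varrho$ is even, $U=\varrho*\Phi[\nu_L+\eta\mu_L]+\Phi[\nu']$. Consequently,
\[
\Pi U-\Pi f=\Pi\Phi[\nu']-\varrho*G .
\]
This vanishes on $\Sigma$ because $\Pi G=G$. Its norm is at most $C\eta$, because $\|\Phi[\nu']\|\le C\eta^2$ by \eqref{eq:growth}. Hence \eqref{eq:real1} holds for small $\eta$. Finally, $\|U-\Lambda\,\varrho*E\|\le C(1+\|F\|)$ for large $L$. As $F$ does not depend on $\Lambda$, \eqref{eq:real2} holds for large $\Lambda$.
\end{proof}

\subsubsection{Identification of the equilibria}
Let $\mathbb B$ be the closed ball of radius $2$ about the origin of $\R^n$. We determine $\Eq\cap\mathbb B$ for the game of Lemma \ref{lem:realise} when $\varepsilon$ is small. Consider the following $p$ components of $\Pi f$:
\[
\Gamma=(f_2-f_1,\ \dots,\ f_p-f_1,\ f_{p+2}-f_{p+1}).
\]
For $k\in S_1$, the number $f_k(a)$ has the sign of $(a-\pi_{S_1}a)_k$, and $a-\pi_{S_1}a\in N_{S_1}$. A non-zero element of $N_{S_1}$ has entries of both signs. Hence the first $p-1$ components of $\Gamma$ vanish exactly on $V$. There the last component equals $|a|^2-1$, so $\Gamma^{-1}(0)=\Sigma$.

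At $a\in\Sigma$, the derivative of $f_k$ in the direction $v$ is $e^{a_k}(v-\pi_{S_1}v)_k$ for $k\in S_1$. The same sign argument shows that the kernel of the derivative of $\Gamma$ is the tangent space of $\Sigma$. By compactness, $|\Gamma|\ge c\dist(\cdot,\Sigma)$ on $\mathbb B$ for some $c>0$. By \eqref{eq:real1} and the mean value theorem, the corresponding components of $\Pi U$ differ from $\Gamma$ by at most $C\varepsilon\dist(\cdot,\Sigma)$ on $\mathbb B$. For small $\varepsilon$, it follows that
\[
\Eq\cap\mathbb B\subseteq\Sigma .
\]

On $\Sigma$, the equation $\Pi U=0$ is equivalent to $P=0$, by the exact identity in \eqref{eq:real1}. The remaining equilibrium conditions are
\begin{equation}\label{eq:remaining}
(U_{\min S_l}-U_0)/\Lambda=0,\qquad l=1,\dots,m .
\end{equation}
Their left-hand sides are analytic by Theorem \ref{thm:upper}, and $C^1$-close to $(e^{\bar a_{S_l}}-1)_l$ by \eqref{eq:real2}. The latter map vanishes on $\Sigma$ exactly along $\mathbb S^d=\Sigma\cap V_0$. There its derivative is an isomorphism on the normal space $V\cap V_0^\perp$. For small $\varepsilon$, the implicit function theorem and compactness show that the solutions of \eqref{eq:remaining} in $\Sigma$ are exactly the points
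\[
\iota(v)=\sqrt{1-|\varphi(v)|^2}\;v+\varphi(v),\qquad v\in\mathbb S^d,
\]
where $\varphi:\mathbb S^d\to V\cap V_0^\perp$ is analytic and small. The map $\iota$ is an analytic embedding. By homogeneity, $P(\iota(v))=0$ if and only if $P(v)=0$. Hence $\Eq\cap\mathbb B=\iota(Z)$. This compact set lies in the interior of $\mathbb B$, so it is open and closed in $\Eq$.

\subsection{Proof of Corollary \ref{cor:dim}}
A compact real algebraic set $A\subset\R^d$ is the zero set of a single polynomial, namely a sum of squares. Let $P$ be its homogenisation, with additional variable $v_{d+1}$. Radial projection identifies $A$ with $Z\cap\{v_{d+1}>0\}$, which is thus both compact and open in $Z$. Theorem \ref{thm:main} gives (1).

The lower bounds in (2) and (3) follow by taking $P=0$, since $\mathbb S^d$ admits no continuous injection into $\R^d$ by the Borsuk-Ulam theorem. The upper bounds are contained in Theorem \ref{thm:upper}.

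\subsection{Proof of Theorem \ref{thm:equal}}
There are now $n+L$ agents, each with $\delta_{-i}=n+L-1$. Consider two of the $L$ agents with beliefs $\PP_0$. If their constants in \eqref{eq:foc} differed, one would have the larger $Y_i$ in every state, contradicting the equality of their budgets. Hence all $L$ agents have the same $Y_i$ in every equilibrium. Their total $\widetilde Y$ satisfies
\[
\widetilde Ye^{\widetilde Y/L}\propto\ud\PP_0/\ud\QQ,\qquad\EE_\QQ[\widetilde Y]=L(n+L-1).
\]
The argument of \S\ref{subsec:param} therefore identifies the equilibrium set affinely with the set $\Eq\subset\R^n$ defined by \eqref{eq:state} and \eqref{eq:normal}, where
\[
\delta_0=L,\qquad X=(n+L)(n+L-1),\qquad c_L=1/(LX).
\]
These values meet the requirements of \S\ref{subsec:setup}, with $c_\infty=0$. The proofs of Theorems \ref{thm:four} and \ref{thm:main} apply without change.

\end{document}
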